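# NONPARAMETRIC PREDICTION INTERVALS IN NESTED-ERROR REGRESSION MODELS: A SHARP THRESHOLD FOR COVERAGE ACCURACY

Claude

*Autonomous unpublished manuscript*

We study prediction intervals for a small-area mean when neither the random-effect distribution nor the error distribution is known. The area contributes $m\ge2$ observations, and there are $n$ other clusters, of bounded size at least two. Errors are identically distributed, and covariates in the other clusters are random. For every $\gamma>0$ we construct a randomized interval whose marginal coverage error is $O(n^{-\gamma})$, uniformly over all pairs of distributions obeying given bounds on their moments. The price of this accuracy changes abruptly at $\gamma=m/4$. We measure it by expected length at a normal model with unequal variance components, in excess of that of the optimal interval with known parameters. If $\gamma<m/4$, the excess can be made polynomially small. If $\gamma>m/4$, its smallest order, over all methods, is exactly $1/\log n$. For $m\ge5$, under a regularity condition on the error distribution and the variance ratio, our interval has coverage error $o(n^{-1})$ and exceeds the ideal linear interval in expected length by $O(n^{-1+\varepsilon})$.

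## 1. Introduction

The nested-error regression model [2] is a standard tool of small-area estimation. Hall and Maiti [10] showed that mean-squared prediction error in this model can be estimated, with very little bias, without modeling either of the two distributions involved. Their moment-matching bootstrap succeeds because only second and fourth moments matter. They noted that it is unsuitable for prediction intervals, which depend on much more. They also noted that the alternative, estimating both distributions, leads to a nonstandard deconvolution problem in which smoothing must be chosen to control bias. In this paper we determine how accurate such intervals can be, and at what cost.

Under parametric assumptions the theory is well developed. The parametric bootstrap gives coverage error $O(n^{-3/2})$ or smaller, where $n$ is the number of clusters [6, 11], and $O(n^{-3/2})$ can also be reached by adjusting the likelihood [20].

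Existing nonparametric work addresses different settings. Armstrong, Kolesár and Plagborg-Møller [1] guard against every random-effect distribution with given moments, so their intervals are generally conservative. Xie [19] and Kim and Sen [12] estimate that distribution. All three build on a normal model for the errors. Lyu and Welsh [16] let cluster sizes diverge, and Bersson and Hoff [3] predict a new response, not an area mean. Zhang and Tuoto [21] obtain exact coverage for symmetric errors by fixing the shrinkage weight at $1/2$. Research on deconvolution from repeated measurements [4, 7, 15] concerns the distributions themselves, for which rates are typically logarithmic when errors are smooth.

We establish three results, for identically distributed errors and under bounds on all moments.

First, coverage error $O(n^{-\gamma})$ is attainable for every $\gamma$, uniformly in both distributions. They may be skewed or discrete, and their characteristic functions may vanish.

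Second, the same method is efficient. Its endpoints approach those of the ideal interval centered at the best linear unbiased predictor, or BLUP, provided that the error characteristic function has no zeros and the relevant quantile is unique. Let $m$ be the size of the cluster of interest. If $\gamma<m/4$, then, with suitable tuning, excess length at a normal model is polynomially small. For a class of smooth error distributions, under a condition on the variance ratio, it is $O(n^{-1+\varepsilon}+n^{-\gamma})$.

Third, the exponent $m/4$ is sharp. If $\gamma>m/4$, every method with uniform coverage error $O(n^{-\gamma})$ has excess length at least a constant multiple of $1/\log n$ at a normal model with unequal variance components. Our interval attains that order. In this sense five observations in the area are necessary and sufficient for combining coverage error $O(n^{-\gamma})$, for some $\gamma>1$, with polynomially small loss of length. Seven suffice for the parametric benchmark $O(n^{-3/2})$. The other clusters need only two observations each.

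The exponent can be explained as follows. Add a rapid oscillation, of amplitude $\epsilon$, to the error density. The random effect erases it from any single observation, and it survives only through the interaction of two errors in one cluster. It is therefore undetectable when $\epsilon^2\ll n^{-1/2}$. However, the $m$ errors in the area of interest can resonate with an equally undetectable oscillation in the random-effect density. This changes coverage by roughly $\epsilon^m$, unless the endpoints of the interval are blurred.

Several of our tools are borrowed. Identity (2.3) is a version of Kotlarski's lemma [14, 15]; compare [8]. Bias is removed by the generalized jackknife [18], which Koltchinskii [13] has applied to smooth functionals of infinite-dimensional parameters. Smoothing by a variable with compactly supported characteristic function is the classical device of Berry and Esseen. Oscillating perturbations are standard in lower bounds for deconvolution [5, 9].

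Our purpose is theoretical. The construction uses sample splitting and randomization, and we make no claim about its performance in small samples.

## 2. Methodology

### 2.1. Model

The data are generated by

$$Y_{ij}=X_{ij}'\beta+U_i+V_{ij},\qquad 0\le i\le n,\quad 1\le j\le n_i. \tag{2.1}$$

Any intercept is included in $X_{ij}$. The $U_i$ and $V_{ij}$ are mutually independent copies of variables $U$ and $V$, with zero means, variances $\sigma_U^2,\sigma_V^2$ and characteristic functions $\phi_U,\phi$. This is the model of [10] with all scale factors equal to one.

Cluster 0 is the area of interest, and $m=n_0$. Fix an integer $\ell$ with $2\le\ell\le n_i$ for all $i\ge0$. Our method uses only the first $\ell$ units of clusters $1,\dots,n$.

Let $\bar X$, $\bar Y$ and $\bar V$ denote averages over cluster 0. We seek an interval of level $1-\alpha\in(0,1)$ for $\Theta=\bar X'\beta+U_0$. With $\rho=\sigma_U^2/(\sigma_U^2+\sigma_V^2/m)$, the BLUP and its error are

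$$\Theta^{\rm BLUP}=\bar X'\beta+\rho(\bar Y-\bar X'\beta),\qquad \Delta=\Theta-\Theta^{\rm BLUP}=(1-\rho)U_0-\rho\bar V .$$

Let $q_0$ be the $(1-\alpha)$-quantile of $|\Delta|$. The *ideal interval* is $\Theta^{\rm BLUP}\pm q_0$. The *excess length* of a prediction set $I$, with Lebesgue measure $|I|$, is

$$\mathcal E(I)=E|I|-2q_0 .$$

When $U$ and $V$ are normal, no set with coverage $1-\alpha$ has negative excess length, even if all parameters are known; see (4.13).

### 2.2. Formulae for the distribution of prediction error

Write $R_j=Y_{ij}-X_{ij}'\beta$ for the residuals in a generic cluster, and put

$$
\begin{aligned}
A(s)&=E\,e^{\mathrm is(R_1-R_2)}=|\phi(s)|^2,\\
B(s)&=E\{R_1e^{\mathrm is(R_1-R_2)}\}=-\mathrm i\,\phi'(s)\phi(-s),\\
H(s)&=E\,e^{\mathrm is(R_1+\dots+R_\ell)}=\phi_U(\ell s)\,\phi(s)^\ell .
\end{aligned}\tag{2.2}
$$

The second line uses $EU=0$. Up to the first zero of $\phi$,

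$$\phi(s)=\exp\Big\{\mathrm i\int_0^s B(u)/A(u)\,du\Big\}. \tag{2.3}$$

For a set $\mathcal S$ of clusters, let $\beta_{\mathcal S}$ be the ordinary least-squares estimator computed from $\mathcal S$. Define $A_{\mathcal S},B_{\mathcal S},H_{\mathcal S}$ by using fitted residuals in (2.2) and averaging over $\mathcal S$. Define $\phi_{\mathcal S}$ by (2.3).

Clusters $1,\dots,\lfloor n/2\rfloor$ form the *pilot sample*, and quantities computed from it carry a tilde. Let $\tilde\sigma_V^2$ be the pilot average of $(R_1-R_2)^2/2$, and $\tilde\sigma_U^2$ the positive part of the pilot average of $R_1R_2$, again with fitted residuals. Interpreting $0/0$ as 0, put

$$w=\frac{\tilde\sigma_U^2}{\tilde\sigma_U^2+\tilde\sigma_V^2/m},\qquad a=\frac wm,\qquad b=\frac{1-w}{\ell},\qquad \widehat\Theta=\bar X'\tilde\beta+w(\bar Y-\bar X'\tilde\beta).$$

Let $\zeta=\bar X'(\beta-\tilde\beta)$ and $Z=\Theta-\bar X'\tilde\beta=U_0+\zeta$. Then $\Theta-\widehat\Theta=(1-w)Z-w\bar V$. Given the pilot sample, this error has characteristic function

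$$\psi(t)=e^{\mathrm i\ell bt\zeta}\phi_U(\ell bt)\,\phi(-at)^m=e^{\mathrm i\ell bt\zeta}\,H(bt)\,\frac{\phi(-at)^m}{\phi(bt)^\ell}, \tag{2.4}$$

the last form being valid when $\phi(bt)\ne0$. Thus the error distribution appears in the numerator as well as the denominator, which offsets the instability of deconvolution. Define $\psi_{\mathcal S}$ by substituting $H_{\mathcal S}$, $\phi_{\mathcal S}$ and $\zeta_{\mathcal S}=\bar X'(\beta_{\mathcal S}-\tilde\beta)$ into the last form of (2.4), leaving $a$ and $b$ unchanged.

### 2.3. Choice of frequency ranges

The method has three constants: the desired exponent $\gamma>0$, a small number $\eta$ and an integer $K$. They satisfy

$$0<\eta\le\min(1/16,\gamma),\qquad K\ge 2\gamma/\eta. \tag{2.5}$$

Put $r=n^{-1/2+\eta}$, $\tau_0=n^{1/2-2\eta}$ and $L=n^\eta$. The sensitivity of (2.3) and (2.4) to sampling error is measured by

$$\omega(s)=\sup_{|u|\le s}\frac{|\tilde A(u)|+|\tilde B(u)|}{|\tilde A(u)|^2}\in[1,\infty],$$

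$$\Lambda(t)=1+\int_0^t|\tilde\phi(au)|^m\Big[\omega\{(a\vee b)u\}+\frac1{(1+u)|\tilde\phi(bu)|^\ell}\Big]du .$$

Let $S$ be the smallest $t\ge0$ at which

$$(1+t)\,\omega\{(a\vee b)t\}\ge\tau_0\qquad\text{or}\qquad\Lambda(t)\ge n^{1/4}. \tag{2.6}$$

Let $T$ be the smallest number in $[S,\tau_0]$ for which

$$\int_T^{\tau_0}\{|\tilde A(at)|+r\}^{m/2}\,\frac{dt}t\le n^{-\gamma}. \tag{2.7}$$

We say that the *fine case* obtains if

$$(1+T)\,\omega(aT)\le\tau_0\qquad\text{and}\qquad \delta:=n^{2\eta}\int_S^T|\tilde\phi(at)|^m\,dt\le n^{-2\eta}, \tag{2.8}$$

and we then put $\tau=\tau_0$. Otherwise the *coarse case* obtains, and we reset $T=\tau=S$ and $\delta=0$.

At frequencies up to $S$ we can estimate $\psi$. Between $S$ and $T$ we estimate only its factor $\phi(-at)^m$, and we shall cancel the contribution of that range separately for each value of $Z$. Frequencies above $T$ are harmless in the fine case, by (2.7). In the coarse case they will be removed by smoothing.

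### 2.4. Calibration and bias correction

Let $J$ be independent of all other variables, with density proportional to $x^{-4}\sin^4(x/4)$. It is symmetric, has finite variance, and its characteristic function $\phi_J$ vanishes outside $[-1,1]$. Put

$$\chi_q(t)=\frac{\sin qt}{\pi t}\,\phi_J(t/\tau).$$

By Fourier inversion, the coverage of $\widehat\Theta+J/\tau\pm q$, given the pilot sample, is $G(q)=\int\chi_q\psi$. Define the real-valued statistics

$$G_{\mathcal S}(q)=\int_{|t|\le S}\chi_q(t)\psi_{\mathcal S}(t)\,dt,\qquad e_{\mathcal S}(q,z)=\int_{S<|t|\le T}\chi_q(t)\,e^{\mathrm i\ell btz}\phi_{\mathcal S}(-at)^m\,dt .$$

Put $d=n^\eta r\Lambda(S)+\delta$, and let $q_\pm$ be the smallest positive solutions of $\tilde G(q)=1-\alpha\pm2d$. Next put

$$\Gamma^\pm_{\mathcal S}=(1-\delta)G_{\mathcal S}(q_\pm)+\delta\Big(\frac12-\frac{\zeta_{\mathcal S}}{4L}\Big),\qquad p_{\mathcal S}=\frac{1-\alpha-\Gamma_{\mathcal S}^-}{\Gamma_{\mathcal S}^+-\Gamma_{\mathcal S}^-},$$

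$$g_{\mathcal S}(z)=\frac{1-\delta}{\delta}\big\{p_{\mathcal S}\,e_{\mathcal S}(q_+,z)+(1-p_{\mathcal S})\,e_{\mathcal S}(q_-,z)\big\}.$$

If $\delta=0$, then $T=S$ and $e_{\mathcal S}=0$, and we take $g_{\mathcal S}=0$.

For $1\le j\le K$, let $\mathcal S_j$ consist of the first $j\lfloor n/(2K)\rfloor$ clusters following the pilot sample. Let $v_1,\dots,v_K$ solve the Vandermonde system

$$\sum_jv_j=1,\qquad\sum_jv_j\,j^{-k}=0\quad(1\le k<K). \tag{2.9}$$

The bias-corrected estimators are $\hat p=\sum_jv_j\,p_{\mathcal S_j}$ and $\hat g=\sum_jv_j\,g_{\mathcal S_j}$.

### 2.5. The prediction interval

Draw $\Xi\in[-L,L]$ so that, given the data,

$$P(\Xi\ge z)=\frac12-\frac z{4L}-\hat g(z),\qquad -L<z\le L. \tag{2.10}$$

Then take

$$
\widehat I=\begin{cases}
\widehat\Theta+J/\tau\pm q_+&\text{with probability }(1-\delta)\hat p,\\
\widehat\Theta+J/\tau\pm q_-&\text{with probability }(1-\delta)(1-\hat p),\\
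\bar X'\tilde\beta+[-L,\Xi]&\text{with probability }\delta .
\end{cases}\tag{2.11}
$$

If $q_\pm>n$, or if some step is not well defined, take $\widehat I$ to be empty. This includes the cases where $\hat p\notin[0,1]$ or (2.10) does not define a distribution. We shall see that it happens with probability smaller than any power of $n^{-1}$.

## 3. Theoretical properties

### 3.1. Coverage accuracy

Fix $m$, $\ell$, the dimension of $\beta$, and constants $C_0,M_1,M_2,\dots$. Let $\mathcal P$ be the class of models (2.1) for which:

**(3.1)**

- (a) $2\le\ell\le n_i\le C_0$ for all $i\ge0$;
- (b) the covariates satisfy $\|X_{ij}\|\le C_0$ and are independent of the $U$'s and $V$'s, and those of cluster 0 are nonrandom;
- (c) the arrays $(X_{i1},\dots,X_{i\ell})$, $i\ge1$, are independent and identically distributed, and the eigenvalues of $\Sigma=\ell^{-1}\sum_{j\le\ell}E(X_{1j}X_{1j}')$ are at least $1/C_0$;
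- (d) $E|U|^k+E|V|^k\le M_k$ for each $k\geq1$.

Condition (d) is a uniform version of the moment assumption in [10], and it is the only restriction on the two centered distributions. Unlike [10], we average over the covariates of clusters $1,\dots,n$. Coverage is marginal over the random effects, the errors and the randomization.

**Theorem 1.** *For every $\gamma>0$, if (2.5) holds, then*

$$\sup_{P\in\mathcal P}\big|P(\Theta\in\widehat I)-(1-\alpha)\big|=O(n^{-\gamma}).$$

### 3.2. Length

Correct coverage alone can be obtained by trivial randomization, so Theorem 1 must be read together with a statement about length. The strongest such statement uses the following condition: for some $\kappa>1$, $\lambda\ge1$ and $C>0$,

**(3.2)**

- (a) $|\phi(t)|\le C(1+t)^{-\kappa}$ for $t\ge0$;
- (b) $|\phi(t)|\le C|\phi(s)|$ whenever $0\le s\le\lambda t$;
- (c) $\sigma_V^2\le\lambda\ell\sigma_U^2$;
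- (d) the density of $|\Delta|$ is positive at $q_0$.

Normal and logistic errors satisfy (a) and (b) with $\lambda=1$ and every $\kappa$. In a balanced design with $\ell=m$, part (c) then says that $\rho\ge1/2$. If $|\phi(t)|\asymp(1+t)^{-\kappa}$ with $\kappa>1$, as for Laplace errors or centered $\chi^2$ errors with more than two degrees of freedom, then (b) holds for every $\lambda$ and (c) is no restriction. The distribution of $U$ need not be smooth.

**Theorem 2.** *Fix a model in $\mathcal P$ with $\sigma_U,\sigma_V>0$, and assume (2.5).*

(i) *If $\phi$ has no real zeros and the $(1-\alpha)$-quantile of $|\Delta|$ is unique, then the endpoints of $\widehat I$ differ from those of the ideal interval by $o_p(1)$.*

(ii) *If $U$ and $V$ are normal, then $\mathcal E(\widehat I)=O(1/\log n)$. If also $\gamma<m/4$, and $\eta$ is sufficiently small, depending only on $m$, $\gamma$ and a lower bound for $\rho$, then $\mathcal E(\widehat I)=O(n^{-\eta})$.*

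(iii) *Suppose (3.2) holds, $\gamma<m\kappa/(4\kappa+2)$ and $\varepsilon>0$. If $\eta$ is sufficiently small, depending only on $m,\kappa,\gamma,\varepsilon$, then the endpoints of $\widehat I$ differ from those of the ideal interval by $O_p(n^{-1/2+\varepsilon}+n^{-\gamma})$, and*

$$\mathcal E(\widehat I)=O(n^{-1+\varepsilon}+n^{-\gamma}).$$

When $\phi$ decays faster than any power, part (iii) allows every $\gamma<m/4$. The proof of (iii) shows that, with overwhelming probability, the third line of (2.11) is not used. If (3.2) fails, the coverage guarantee of Theorem 1 is unaffected.

### 3.3. Lower bounds

Let $P_0\in\mathcal P$ be a model in which $U$ and $V$ are normal with positive variances. Let $\mathcal N$ consist of the models obtained from $P_0$ by replacing the two normal densities with zero-mean densities lying between half and twice the originals. The next result covers all jointly measurable prediction sets. They may be randomized, may use all the data, and may depend on $P_0$.

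**Theorem 3.** *Suppose that $\sup_{P\in\mathcal N}|P(\Theta\in I)-(1-\alpha)|=O(n^{-\gamma})$. Then the following hold under $P_0$, for some $c>0$ and all large $n$.*

(i) *If $\gamma>m/4$ and $\sigma_U\ne\sigma_V$, or if $\gamma>(m+1)/4$, then $\mathcal E(I)\ge c/\log n$.*

(ii) *If $\gamma>1$, then $\mathcal E(I)\ge c/n$.*

We have $\mathcal N\subset\mathcal P$ as soon as each $M_k$ is at least twice the value of $E|U|^k+E|V|^k$ under $P_0$. Theorems 1–3 therefore combine as follows.

**Corollary.** *Suppose that $\mathcal N\subset\mathcal P$ and that $\sigma_U\ne\sigma_V$ under $P_0$. Consider excess length at $P_0$, among prediction sets whose coverage error is $O(n^{-\gamma})$ uniformly over $\mathcal P$.*

(i) *If $\gamma<m/4$, excess length $O(n^{-c})$ is attainable for some $c>0$.*

(ii) *If $\gamma>m/4$, the smallest attainable order is exactly $1/\log n$.*

(iii) *If $1<\gamma<m/4$ and $\sigma_V^2\le\ell\sigma_U^2$, then $O(n^{-1+\varepsilon})$ is attainable for every $\varepsilon>0$, and $o(n^{-1})$ is not.*

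Theorem 3 also shows that exact distribution-free coverage costs at least $c/\log n$ at every normal model, whatever the value of $m$. We leave open the boundary $\gamma=m/4$ and, at the single variance ratio $\sigma_U=\sigma_V$, the range $m/4<\gamma\le(m+1)/4$.

## 4. Proofs

Throughout, $n$ is large, and $C,c$ denote positive constants. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Bounds in Sections 4.1 and 4.2 are uniform over $\mathcal P$. Subtracting $X_{ij}'\beta$ from each $Y_{ij}$ translates $\Theta$ and $\widehat I$ by the same amount, so in Sections 4.1–4.3 we take $\beta=0$.

### 4.1. Three lemmas

We first express all our statistics as holomorphic functions of a single sample mean. Let $\mathcal D$ be the set of pairs $(s,\xi)$ with $s\in[-\tau_0,\tau_0]$ and $\xi$ a complex coefficient vector satisfying $\|\xi\|\le1/\tau_0$. For cluster $i$, put $R_j(\xi)=Y_{ij}-X_{ij}'\xi$ and

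$$F^{(i)}=\Big(\ell^{-1}\sum_{j\le\ell}X_{ij}X_{ij}',\ \ \ell^{-1}\sum_{j\le\ell}X_{ij}Y_{ij},\ \ e^{\mathrm is\{R_1(\xi)-R_2(\xi)\}},\ \ R_1(\xi)e^{\mathrm is\{R_1(\xi)-R_2(\xi)\}},\ \ e^{\mathrm is\sum_{j\le\ell}R_j(\xi)}\Big).$$

This belongs to the separable complex Banach space of tuples $F=(\Sigma_F,y_F,f_1,f_2,f_3)$, where the $f_k$ are continuous on $\mathcal D$ and holomorphic in $\xi$ on the open ball. The norm is the largest of the component norms, with the supremum norm for functions. Let $F_0=EF^{(1)}$, and let $F_{\mathcal S}$ be the average of $F^{(i)}$ over $i\in\mathcal S$.

**Lemma 1.** *If $\mathcal S$ is nonrandom and $|\mathcal S|\ge cn$, then $E\|F_{\mathcal S}-F_0\|^k\le C_k(n^{-\eta/2}r)^k$ for every $k\geq1$.*

*Proof.* On $\mathcal D$ the exponentials are bounded, since $|s|\,\|\xi\|\le1$. Put $Y_i^*=1+\sum_{j\le\ell}|Y_{ij}|$. The components of $F^{(i)}$ are bounded by $CY_i^*$ and have Lipschitz constants at most $Cn^{1/2}Y_i^{*2}$. Take an $n^{-1}$-net of $\mathcal D$ with at most $n^{C}$ points. Applying Rosenthal's inequality at each point, and the Lipschitz bound between points, gives

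$$(E\|F_{\mathcal S}-F_0\|^{k'})^{1/k'}\le C_{k'}\,n^{C/k'-1/2}$$

for every $k'\ge2$. Choose $k'\ge\max(k,2C/\eta)$. ∎

Let $\Omega_1$ be the event that $\|F_{\mathcal S_j}-F_0\|\le r/2$ for all $j\le K$. Let $\Omega_0$ be the event that $\|\tilde F-F_0\|\le r/2$, and that the pilot average of each product of two coordinates of $(Y_{i1},Y_{i2},X_{i1},X_{i2})$ is within $r$ of its mean. Both events have complements of negligible probability. Until further notice we condition on a pilot sample in $\Omega_0$, and all bounds are uniform over such samples.

Let $\mathcal B=\{F:\|F-F_0\|<r\}$. For $F\in\mathcal B$ put $\beta_F=\Sigma_F^{-1}y_F$, so that $\|\beta_F\|\le Cr=o(1/\tau_0)$. Let $A_F,B_F,H_F$ be the functions $f_1,f_2,f_3$ evaluated at $\xi=\beta_F$. Define $\phi_F,\zeta_F,\psi_F,G_F,e_F,\Gamma_F^\pm,p_F,g_F$ by the formulae of Section 2, with pilot quantities held fixed. At $F=F_{\mathcal S}$ these are the statistics defined there. At $F=F_0$ they are the true values, and we write $G_0,e_0,\Gamma_0^\pm,p_0$.

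Call $s\ge0$ *resolved* if $(1+s)\omega(s)\le\tau_0$. Define $\omega_0$ like $\omega$, but with $A,B$ in place of $\tilde A,\tilde B$.

**Lemma 2.** (i) *For $|s|\le\tau_0$, $|\tilde A(s)|+r\asymp A(s)+r$.*

(ii) *If $0\le s\le\tau_0$ and $\min\{\omega(s),\omega_0(s)\}\le\tau_0$, then $\omega(s)\asymp\omega_0(s)$.*

(iii) *If $s$ is resolved, then uniformly in $F\in\mathcal B$,*

$$\phi_F(\pm s)=\phi(\pm s)\,[1+O\{rs\,\omega(s)\}],\qquad rs\,\omega(s)\le n^{-\eta}.$$

*Proof.* Put $\mu(s)=E\exp\{-\mathrm is(X_{11}-X_{12})'\xi\}$, evaluated at $\xi=\beta_F$ after taking the unconditional expectation. Then $\mu(s)=1+O(r|s|)=1+o(1)$. The covariates are independent of the errors, so for $|s|\le\tau_0$,

$$A_F=\mu A+O(r),\qquad B_F=\mu B+O(r),\qquad H_F=H\{1+O(r|s|)\}+O(r). \tag{4.1}$$

Taking $F=\tilde F$ gives (i).

Under the hypothesis of (ii), either $|\tilde A|$ or $A$ is at least $1/\tau_0=n^\eta r$ throughout $[-s,s]$. On that interval (4.1) then gives $|A_F|\sim A$ and $|A_F|+|B_F|\sim A+|B|$, uniformly in $F\in\mathcal B$. This proves (ii).

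The factor $\mu$ cancels in $B_FA-BA_F$. Hence, on the same interval,

$$|B_F/A_F-B/A|\le Cr(A+|B|)/A^2\le Cr\,\omega(s).$$

Integrating and using (2.3) gives (iii). ∎

We use the following standard fact [17]. Suppose that $h$ is bounded by $C$ on $\mathcal B$ and is holomorphic on every complex line. Then $h(F_0+x)=\sum_{k\ge0}h_k(x,\dots,x)$ for $\|x\|<r$, where $h_k$ is a continuous symmetric $k$-linear form satisfying $|h_k(x,\dots,x)|\le C(\|x\|/r)^k$ for all $x$.

**Lemma 3.** *For any such $h$, which may depend on the pilot sample,*

$$E\Big\{\sum_jv_j\,h(F_{\mathcal S_j})\,;\ \Omega_1\Big\}=h(F_0)+O(n^{-\gamma}).$$

*Proof.* The sets $\mathcal S_j$ are disjoint from the pilot sample. On $\Omega_1$, the terms of degree $K$ or more in $h(F_{\mathcal S_j})$ total at most $2C(\|F_{\mathcal S_j}-F_0\|/r)^K$. By Lemma 1 and (2.5), this bound has expectation $O(n^{-\gamma})$. For the remaining terms, the restriction to $\Omega_1$ may be dropped with negligible error, by Lemma 1 and the Cauchy–Schwarz inequality.

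Let $\bar x$ be the mean of $N$ independent copies $x_1,\dots,x_N$ of $F^{(1)}-F_0$, and let $1\le k<K$. Then

$$Eh_k(\bar x,\dots,\bar x)=N^{-k}\sum_{i_1,\dots,i_k}Eh_k(x_{i_1},\dots,x_{i_k}).$$

Each summand depends only on the pattern of equalities among its indices, and it vanishes if some index occurs just once. A surviving pattern has $k'\le k/2$ distinct indices and occurs $N(N-1)\cdots(N-k'+1)$ times. The expectation is therefore a polynomial in $1/N$, of degree less than $K$ and with no constant term. The weights (2.9) annihilate it. ∎

### 4.2. Proof of Theorem 1

*Step 1: low frequencies.* Since $|\phi(s)|\ge1-M_2s^2/2$, the function $\omega_0$ is bounded on a fixed neighborhood of zero. By Lemma 2, so are $\omega$ and $\Lambda$. Hence $\tau\ge S\ge c$.

By continuity, neither left-hand side in (2.6) exceeds its threshold at $t=S$. Since $a,b\le1/2$, it follows that $(a\vee b)t$ is resolved for $t\le S$. Using (2.8), $at$ is resolved for $t\le T$. Moreover,

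$$r\le d\le n^{-1/4+2\eta}+n^{-2\eta}\le2n^{-2\eta}. \tag{4.2}$$

We have $\zeta_F=\zeta+O(r)$ and $|\psi(t)|\le|\phi(at)|^m$. Therefore (2.4), (4.1) and Lemma 2 give, for $|t|\le S$ and $F\in\mathcal B$,

$$|\psi_F(t)-\psi(t)|\le Cr\,|\tilde\phi(at)|^m\Big[|t|\,\omega\{(a\vee b)|t|\}+|\tilde\phi(bt)|^{-\ell}\Big].$$

For fixed $Q$ and $0\le q\le Q$, we have $|\chi_q(t)|\le C/(1+|t|)$. Consequently,

$$\sup_{F\in\mathcal B}\ \sup_{0\le q\le Q}|G_F(q)-G_0(q)|\le Cr\Lambda(S)\le Cn^{-\eta}d. \tag{4.3}$$

*Step 2: the interval is well defined on $\Omega_1$.* Let $D=\Theta-\widehat\Theta-J/\tau$ and $\mathrm{Si}(x)=\int_0^xu^{-1}\sin u\,du$. Then

$$G_0(q)=\pi^{-1}E\big[\mathrm{Si}\{S(q+D)\}+\mathrm{Si}\{S(q-D)\}\big].$$

Here $ED^2\le C$ and $S\ge c$, while $\mathrm{Si}$ is bounded and tends to $\pi/2$ at $+\infty$. So there is a constant $Q$ with $G_0(Q)\ge1-\alpha/2$. The function $\tilde G$ is continuous and vanishes at zero. By (4.2) and (4.3), $q_\pm$ exist, are at most $Q$, and satisfy

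$$G_F(q_\pm)=1-\alpha\pm2d+o(d)\qquad\text{uniformly on }\mathcal B. \tag{4.4}$$

Since $\delta\le d$, it follows that $\Gamma_F^\pm=1-\alpha\pm2d+\delta(\alpha-\tfrac12)+o(d)$. Hence, uniformly on $\mathcal B$,

$$p_F=\frac12-\frac{\delta(\alpha-\frac12)}{4d}+o(1).$$

The leading term lies in $[3/8,5/8]$ and does not depend on $F$. Also, by Lemma 2(iii) and the definition of $\delta$, for all real $z$,

$$|e_F(q_\pm,z)|+|\partial_ze_F(q_\pm,z)|\le Cn^{-2\eta}\delta,\qquad |g_F(z)|+|g_F'(z)|\le Cn^{-2\eta}=o(1/L). \tag{4.5}$$

Thus on $\Omega_1$ we have $\hat p\in[0,1]$, and the right-hand side of (2.10) is decreasing with values in $[0,1]$.

*Step 3: coverage.* Condition also on the remaining clusters $i\ge1$, and suppose that $\Omega_1$ holds. The third interval in (2.11) covers $\Theta$ exactly when $-L\le Z\le\Xi$. We have $EZ=\zeta$, and $E(1+|Z|;|Z|\ge L)$ is negligible. Up to a negligible error, the conditional coverage of $\widehat I$ is therefore $\sum_jv_jh(F_{\mathcal S_j})$, where

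$$h(F)=(1-\delta)\{p_FG(q_+)+(1-p_F)G(q_-)\}+\delta\Big\{\frac12-\frac\zeta{4L}-Eg_F(Z)\Big\}$$

and the expectation is over $Z$ alone.

By Step 2, $h$ is uniformly bounded on $\mathcal B$. It is holomorphic on complex lines, being built from holomorphic functions by composition, integration over fixed ranges, and division by nonvanishing quantities. By Lemma 3, coverage given the pilot sample is $h(F_0)+O(n^{-\gamma})$.

Splitting $\int\chi_q\psi$ at $S$ and $T$ gives

$$G(q)=G_0(q)+Ee_0(q,Z)+\int_{T<|t|\le\tau}\chi_q\psi. \tag{4.6}$$

The last integral vanishes in the coarse case. In the fine case it is $O(n^{-\gamma})$, by (2.7), Lemma 2(i) and the bound $|\psi(t)|\le A(at)^{m/2}$.

When (4.6) is substituted into $h(F_0)$, the terms in $e_0$ cancel against $\delta Eg_{F_0}(Z)$. This leaves

$$h(F_0)=p_0\Gamma_0^++(1-p_0)\Gamma_0^-+O(n^{-\gamma})=1-\alpha+O(n^{-\gamma}).$$

We have shown that, uniformly on $\Omega_0$,

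$$P(\Theta\in\widehat I\mid\text{pilot sample})=1-\alpha+O(n^{-\gamma}). \tag{4.7}$$

Averaging over the pilot sample proves the theorem. ∎

### 4.3. Proof of Theorem 2

Constants may now depend on the model. Since $|\widehat I|\le2n$, the complement of $\Omega_0\cap\Omega_1$ contributes negligibly to expected length.

On $\Omega_0$ we have $\tilde\beta=\Sigma^{-1}y_{\tilde F}+O(r^2)$. The two variance estimators differ by $O(r^2)$ from the corresponding averages based on true residuals. Hence each of $\zeta$ and $w-\rho$ is a centered sample mean plus $O(r^2)$, and

$$|\zeta|+|w-\rho|\le Cr\ \text{ on }\Omega_0,\qquad |E(\zeta;\Omega_0)|+|E(w-\rho;\Omega_0)|\le Cr^2. \tag{4.8}$$

In particular, $\widehat\Theta-\Theta^{\rm BLUP}=O_p(r)$, and $a\ge\rho/(2m)$ on $\Omega_0$. We again condition on a pilot sample in $\Omega_0$. By (4.4)–(4.6),

$$G(q_\pm)=1-\alpha+O(d+n^{-\gamma}). \tag{4.9}$$

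*Proof of (i).* The function $\omega_0$ is bounded on every fixed interval. By Lemma 2, so are $\omega$ and $\Lambda$, and hence $\tau\ge S\to\infty$. Thus $E(D-\Delta)^2\to0$. Since $G$ is the distribution function of $|D|$, (4.9) and uniqueness of the quantile imply that $q_\pm\to q_0$. Finally, $\delta\to0$.

*Preparation for (ii) and (iii).* In both parts, conditions (3.2)(a), (b) and (d) hold. The Landau–Kolmogorov inequality states that, for supremum norms on a half-line and $0<k<k'$,

$$\|\phi^{(k)}\|\le C_{k'}\|\phi\|^{1-k/k'}\|\phi^{(k')}\|^{k/k'}.$$

Apply this on $[s,\infty)$ with $k'$ large, using (3.2)(b) and $|\phi^{(k')}|\le M_{k'}$. For every $\epsilon\in(0,1)$ we obtain

$$|\phi'(s)|+|\phi''(s)|\le C_\epsilon|\phi(s)|^{1-\epsilon}. \tag{4.10}$$

Define

$$\Pi(q,u,y)=P\{|(1-u)U_0-u\bar V+y|\le q\}=\int\frac{\sin qt}{\pi t}\,e^{\mathrm ity}\phi_U\{(1-u)t\}\,\phi(-ut/m)^m\,dt .$$

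Let $q$ be bounded, $u\in[\rho/2,1]$ and $y\in\mathbb R$, and fix $\kappa'\in(1,\kappa)$. By (4.10), the partial derivatives of the integrand in $(q,u,y)$, up to order two, are $O\{(1+|t|)^{1-m\kappa'}\}$. This bound is integrable, so $\Pi$ has bounded, continuous derivatives up to order two.

Since $EJ=0$ and $EJ^2<\infty$,

$$G(q)=E\,\Pi\{q,w,(1-w)\zeta-J/\tau\}=\Pi\{q,w,(1-w)\zeta\}+O(\tau^{-2}). \tag{4.11}$$

The function $\Pi(\cdot,\rho,0)$ is nondecreasing. At $q_0$ it equals $1-\alpha$ and has derivative $c_0>0$. So, provided that $\tau\to\infty$, (4.8), (4.9) and (4.11) give

$$q_\pm=q_0+O(d+n^{-\gamma}+\tau^{-2}). \tag{4.12}$$

Below we write $x(t)=|\phi(at)|$.

*Proof of (ii).* Here $\omega_0(s)=(1+\sigma_V^2s)/\phi(s)^2$. Since $aS$ is resolved, $S\le C(\log n)^{1/2}$. Since $(a\vee b)/a\le m/\rho$, we have $\phi(s)\ge x(S)^{m^2/\rho^2}$ for $0\le s\le(a\vee b)S$. Whichever inequality in (2.6) holds at $S$, Lemma 2 then yields

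$$n^{1/4}\le C(1+S)^2\,x(S)^{-m^3/\rho^2}.$$

Hence $x(S)^m\le n^{-\rho^2/(5m^2)}$, and so $\tau\ge S\ge c(\log n)^{1/2}$.

The third line of (2.11) contributes at most $2L\delta\le2n^{-\eta}$ to expected length. By (4.2) and (4.12), excess length given the pilot sample is $O(n^{-\eta}+\tau^{-2})$. This proves the first assertion. For the second, it suffices to show that the fine case obtains.

Let $\gamma'=(\gamma+m/4)/2$, and choose $\eta$ so small that

$$2\gamma'/m<\tfrac12-2\eta,\qquad4\eta<\rho^2/(5m^2).$$

Define $t_1\asymp(\log n)^{1/2}$ by $x(t_1)^m=n^{-\gamma'}$. By Lemma 2(i), the integral in (2.7), started at $t_1$, is $O(n^{-\gamma'}\log n)$. Thus $T\le\max(S,t_1)$. By Lemma 2(ii),

$$(1+t_1)\,\omega(at_1)\le Cn^{2\gamma'/m}\log n\le\tau_0 .$$

Also $(1+S)\omega(aS)\le\tau_0$, so the first condition in (2.8) holds. The second holds because

$$\delta\le Cn^{2\eta}x(S)^m(\log n)^{1/2}\le n^{-2\eta}.$$

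*Proof of (iii).* Let $t\le S$. We claim that $x(t)\le C|\phi(s)|$ for $0\le s\le(a\vee b)t$. If $s\le\lambda at$, this is (3.2)(b). Otherwise, (3.2)(c) and (4.8) give $a\vee b\le\lambda a+Cr$, so that $|\phi(s)-\phi(\lambda at)|\le Crt$. On the other hand, (2.6) and Lemma 2 give

$$|\phi(s)|\ge A(s)\ge c(1+t)/\tau_0=cn^\eta r(1+t).$$

Hence $|\phi(\lambda at)|\le2|\phi(s)|$, and the claim follows.

The last display also shows that $x(t)\ge cn^{-1/4}$. Combining the claim, (4.10) with $\epsilon=\eta$, Lemma 2 and the fact that $\ell\le m$, we obtain

$$c\,x(t)^{-2}\le\omega\{(a\vee b)t\}\le Cn^\eta x(t)^{-2},\qquad\Lambda(t)\le Cn^\eta\Big\{1+\int_0^tx(u)^{m-2}du\Big\}.$$

Therefore $1+S\le C\tau_0x(S)^2\le C\tau_0(1+S)^{-2\kappa}$, so $S\le Cn^{1/(4\kappa+2)}$. It follows that $\Lambda(S)\le Cn^\eta$ if $m\ge3$, and that $\Lambda(S)\le Cn^{\eta+1/(4\kappa+2)}$ if $m=2$. In either case $\Lambda(S)<n^{1/4}$.

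The first inequality in (2.6) must therefore hold at $S$. Using (3.2)(a) again,

$$\tau_0\le Cn^\eta(1+S)x(S)^{-2}\le Cn^\eta x(S)^{-2-1/\kappa},$$

whence $x(S)\le Cn^{-(1-6\eta)\kappa/(4\kappa+2)}$.

By (3.2)(b), the integral in (2.7), started at $S$, is at most $C\{x(S)^m+r^{m/2}\}\log n$. For small $\eta$ this is less than $n^{-\gamma}$. So $T=S$, the fine case obtains, $\delta=0$ and $\tau=\tau_0$. The bounds on $\Lambda(S)$ give, again for small $\eta$,

$$d\le C(n^{-1/2+3\eta}+n^{-\gamma}).$$

Taking $\eta\le\varepsilon/6$, the assertion about endpoints follows from (4.12).

Finally, expand (4.11) about $(q_0,\rho,0)$. For nonrandom constants $c_1,c_2$,

$$G(q_\pm)=1-\alpha+c_0(q_\pm-q_0)+c_1(w-\rho)+c_2\zeta+O(n^{-1+6\eta}+n^{-\gamma}).$$

Let $\bar p$ be the mean of $\hat p$ given the pilot sample and $\Omega_1$. By (4.7), $\bar pG(q_+)+(1-\bar p)G(q_-)=1-\alpha+O(n^{-\gamma})$. Hence

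$$\bar pq_++(1-\bar p)q_-=q_0-c_0^{-1}\{c_1(w-\rho)+c_2\zeta\}+O(n^{-1+6\eta}+n^{-\gamma}).$$

Up to a negligible error, the left-hand side is the expected half-length given the pilot sample. Averaging over $\Omega_0$ and using (4.8) completes the proof. ∎

### 4.4. Proof of Theorem 3

Write $E_0$ for expectation under $P_0$. We may assume that $E_0|I|<\infty$.

*Step 1: a short set must be close to the ideal interval.* Let $\mathcal F$ be generated by all the data and the randomization. Under $P_0$, $\Delta$ is independent of $\mathcal F$ and has a centered normal density $f$. Let $\mathbf 1_I$ and $\mathbf 1_0$ be the indicators of $\{\Theta\in I\}$ and $\{|\Delta|\le q_0\}$. Let $\mathcal A$ be the symmetric difference of $I-\Theta^{\rm BLUP}$ and $[-q_0,q_0]$, and put

$$\mathcal R=\int_{\mathcal A}|f(y)-f(q_0)|\,dy.$$

Since $f\ge f(q_0)$ precisely on $[-q_0,q_0]$,

$$E_0\mathcal R=f(q_0)\,\mathcal E(I)-\{P_0(\Theta\in I)-(1-\alpha)\}. \tag{4.13}$$

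Also $|f(y)-f(q_0)|\ge c\min(1,\,||y|-q_0|)$. Separating the points within distance $u\le1$ of $\pm q_0$ shows that $\int_{\mathcal A}f\le Cu+C\mathcal R/u$. Optimizing over $u$,

$$E_0(|\mathbf 1_I-\mathbf 1_0|\mid\mathcal F)\le C\mathcal R^{1/2}. \tag{4.14}$$

*Step 2: a circle of alternatives.* Steps 2–4 prove part (i). Let $C_1$ be a large constant. Choose $z=C_1(\log n)^{1/2}+O(1)$ with $\sin(zq_0)=1$, and put $s=(1-\rho)z$ and $t=\rho z/m$. Then

$$s/t=\sigma_V^2/\sigma_U^2,\qquad sU_0-t\sum_jV_{0j}=z\Delta .$$

Let $\nu=s/t$ if this ratio is an integer, and $\nu=1$ otherwise.

Put $\epsilon_V=n^{-1/4-\epsilon}$. Put $\epsilon_U=n^{-\epsilon}$ if $\sigma_U\ne\sigma_V$, and $\epsilon_U=\epsilon_V$ if $\sigma_U=\sigma_V$. By the hypothesis on $\gamma$, we can fix $\epsilon\in(0,\gamma/4)$ so small that

$$n^{-\gamma}\le n^{-\epsilon}\,\epsilon_U\,\epsilon_V^m. \tag{4.15}$$

For $\theta\in[0,2\pi]$, multiply the normal densities of $U$ and $V$ by

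$$1+\epsilon_U\cos(su-\nu\theta)\qquad\text{and}\qquad1+\epsilon_V\cos(tv+\theta),$$

respectively. The results have total mass $1+O(e^{-cz^2})$ and first moment $O(e^{-cz^2})$. Both discrepancies are removed by adding to each multiplier a constant and a multiple of the sine function, with coefficients $O(e^{-cz^2})$. This defines $P_\theta\in\mathcal N$.

Here and below, $c$ in $e^{-cz^2}$ does not depend on $C_1$, and we take $C_1$ so large that $ne^{-cz^2}\le n^{-\gamma}$. The likelihood ratio of all the $U$'s and $V$'s is then $\{1+O(n^{-\gamma})\}\prod_{i=0}^nW_i(\theta)$, uniformly, where

$$W_i(\theta)=\{1+\epsilon_U\cos(sU_i-\nu\theta)\}\prod_{j\le n_i}\{1+\epsilon_V\cos(tV_{ij}+\theta)\}.$$

*Step 3: the other clusters carry almost no information.* Put $R_{ij}=U_i+V_{ij}$, which is $\mathcal F$-measurable. Expanding the cosines, $W_i(\theta)$ is the sum, over $k_0,\dots,k_{n_i}\in\{0,\pm1\}$, of

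$$\Big(\frac{\epsilon_U}2\Big)^{|k_0|}\Big(\frac{\epsilon_V}2\Big)^{\sum_{j\ge1}|k_j|}\exp\Big\{\mathrm it\sum_{j\ge1}k_jR_{ij}+\mathrm i(k_+-\nu k_0)\theta+\mathrm i(k_0s-k_+t)U_i\Big\}, \tag{4.16}$$

where $k_+=\sum_{j\ge1}k_j$. Given $\mathcal F$, the $U_i$ are independent and normal under $P_0$, with variances bounded away from zero.

If $k_0s\ne k_+t$, then $|k_0s-k_+t|\ge cz$, so (4.16) has conditional mean $O(e^{-cz^2})$.

If $k_0s=k_+t$, then $k_+=\nu k_0$, and (4.16) involves neither $U_i$ nor $\theta$. Apart from the constant term 1, each such term is $O(\epsilon_V^2)$. Indeed, at least two of $k_1,\dots,k_{n_i}$ are nonzero, except possibly when $s=t$ and $k_0\ne0$. In that case at least one is nonzero, and $\epsilon_U=\epsilon_V$.

Thus $E_0\{W_i(\theta)\mid\mathcal F\}=W_i^*\{1+O(e^{-cz^2})\}$, where the $W_i^*$ are real, independent and free of $\theta$, with

$$W_i^*=1+O(\epsilon_V^2),\qquad E_0W_i^*=1+O(e^{-cz^2}).$$

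Their product $W^*=\prod_{i\ge1}W_i^*$ satisfies

$$E_0(W^*-1)^2\le C(n\epsilon_V^4+n^{-\gamma})\le Cn^{-4\epsilon}. \tag{4.17}$$

On conditioning on $\mathcal F$ and $U_0$, the coverage assumption for $P_\theta$ becomes

$$E_0\{\mathbf 1_I\,W_0(\theta)\,W^*\}=1-\alpha+O(n^{-\gamma}),\qquad\text{uniformly in }\theta. \tag{4.18}$$

*Step 4: the highest harmonic.* By (4.16), $W_0(\theta)$ is a trigonometric polynomial in $\theta$. Its only term of frequency $m+\nu$ has $k_0=-1$ and $k_1=\dots=k_m=1$. The coefficient of that term is $2^{-m-1}\epsilon_U\epsilon_V^me^{-\mathrm iz\Delta}$.

Multiply (4.18) by $e^{-\mathrm i(m+\nu)\theta}$ and integrate over $\theta$. By (4.15), $E_0(\mathbf 1_Ie^{-\mathrm iz\Delta}W^*)=O(n^{-\epsilon})$. Hence, by (4.17),

$$E_0(\mathbf 1_Ie^{-\mathrm iz\Delta})=O(n^{-\epsilon}).$$

In contrast, two integrations by parts give

$$E_0(\mathbf 1_0e^{-\mathrm iz\Delta})=\int_{-q_0}^{q_0}f(y)\cos(zy)\,dy=\frac{2f(q_0)}z+O(z^{-2}).$$

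Therefore $E_0|\mathbf 1_I-\mathbf 1_0|\ge c/z$. By (4.14) and Jensen's inequality, $E_0\mathcal R\ge c/z^2$. Now (4.13) gives $\mathcal E(I)\ge c/\log n$, which is part (i).

*Step 5: proof of part (ii).* Let $g(u)=1-\alpha-E_0(\mathbf 1_0\mid U_0=u)$. This function is even, continuous, nonconstant and bounded by 1, and $E_0g(U)=0$. Moreover,

$$E_0\{\mathbf 1_0\,g(U_0)\}=-E_0\,g(U)^2=:-c_3<0.$$

Multiplying the density of $U$ by $1+g/n$ gives a model $P_1\in\mathcal N$. The likelihood ratio $W$ of the data in clusters $1,\dots,n$ is independent of cluster 0, has mean 1, and satisfies

$$E_0(W-1)^2\le(1+n^{-2})^n-1\le2/n.$$

Write $\mathbf 1_I=\mathbf 1_0+(\mathbf 1_I-\mathbf 1_0)$. By (4.14) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
P_1(\Theta\in I)-P_0(\Theta\in I)&=E_0\big(\mathbf 1_I\,[\{1+g(U_0)/n\}W-1]\big)\\
&\le-c_3/n+C\,E_0\{\mathcal R^{1/2}(|W-1|+W/n)\}\\
&\le-c_3/n+C\,(E_0\mathcal R/n)^{1/2}.
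\end{aligned}
$$

The left-hand side is $O(n^{-\gamma})=o(n^{-1})$, so $E_0\mathcal R\ge c/n$. Part (ii) follows from (4.13). ∎
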